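# The Value of an Extra Signal under Multivariate Rational Inattention

Claude

*Autonomous unpublished manuscript*

**Abstract**

When information has a constant price, a rationally inattentive agent in a linear-quadratic-Gaussian model needs no more signals than controls. We determine how far this bound extends to period-by-period capacity constraints. Consider linear Gaussian signals, $k$ controls, and $n>k$ states. We ask what capacity an agent limited to $d$ signals per period needs to match an unrestricted agent with capacity $\kappa$, in the worst case over finite horizons and time-varying coefficients. For fixed $n$ and large $\kappa$, the answer is infinite if $d<k$, of exact order $e^{2\kappa/k}$ if $d=k$, and of order $\kappa$ if $d>k$. We also construct a problem with one control in which every optimal information structure starts with $n$ signals. When $2\kappa<d$, we find the exact worst case over all $n$ and $k$.

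*Keywords:* Rational Inattention, Signal Dimension, Capacity Constraint, Tracking Problem, Optimal Control

*JEL Classifications:* C61, D83.

## 1 Introduction

An agent who cannot follow everything must decide how many things to follow. Rational inattention (RI) theory, introduced by Sims (2003), has a standard answer: no more than the number of decisions to be made. Miao, Wu, and Young (2022), henceforth MWY, find this bound in their multivariate linear-quadratic-Gaussian (LQG) framework. It explains why an agent with one action mixes different shocks in a single signal.

MWY formulate two problems. In one, information has a constant price and its cost is discounted. In the other, the information flow cannot exceed a capacity $\kappa$ in any period. They concentrate on the first. For the second they observe that the dynamic program may be nonconvex, and they solve only a long-run version. We study the signal dimension in the dynamic capacity problem, keeping their class of linear Gaussian signals.

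Our first contribution is a lower bound. With $k$ controls, $k+1$ states, and $\kappa\ge k/2$, an agent confined to $k$ signals may need capacity $e^{2\kappa/k}/(2e)$ to match an agent with $k+1$ signals and capacity $\kappa$. For example, there is a problem with one control in which two signals carrying 5 bits per period in total do better than any single signal carrying 271 bits per period. In a second example, also with one control, the optimal initial signal has as many dimensions as the state. Both examples have time-invariant coefficients, a finite horizon, and no discounting.

Our second contribution is to show that the exponential rate is exact. With $n$ states, $k$ signals and capacity $77nk\,e^{2\kappa/k}$ are enough in every problem and at every horizon. One additional signal lowers the requirement to $\kappa[1+k\log_2(n+1)]$.

Our third contribution concerns low capacity. If $2\kappa<d$, then $d$ signals with capacity $-\frac d2\log(1-2\kappa/d)$ are enough for any numbers of states and controls. No smaller capacity has this property.

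The closest earlier results bound the signal dimension under other restrictions on attention. Maćkowiak, Matějka, and Wiederholt (2018) prove that one signal is optimal in a stationary tracking problem with one action. Afrouzi and Yang (2021) bound the number of signals by the number of actions under discounted linear costs. Steiner, Stewart, and Matějka (2017) identify signals with actions in dynamic discrete choice. The reasoning behind the last two results is that unused information can be postponed without raising its cost. A binding capacity can prevent this postponement, and we measure the consequences.

In engineering, Tanaka, Mohajerin Esfahani, and Mitter (2018) solve the vector problem in which only total information matters. Khina et al. (2019) allow a separate rate in each period, and Stavrou, Skoglund, and Tanaka (2019) allocate rates over time. Both treat scalar states or identical copies of them. Zaidi et al. (2014) stabilize vector systems by time sharing over Gaussian channels. To our knowledge, none of this work gives worst-case bounds on the cost of limiting the signal dimension.

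We borrow two techniques. Proposition 5 adapts to covariance matrices the analysis of the greedy rule in the "cup game" (Dietz and Sleator (1987), Adler et al. (2003)). Proposition 6 uses random sensor selection and the concavity of the filtering recursion, as in Sinopoli et al. (2004) and Gupta et al. (2006).

## 2 LQG Control with a Limited Number of Signals

### 2.1 Setup

The state $x_t\in\mathbb R^n$, the control $u_t\in\mathbb R^k$, and the signal $s_t$ satisfy

$$x_{t+1}=A_tx_t+B_tu_t+\epsilon_{t+1},\qquad s_t=C_tx_t+v_t,\qquad t=0,\dots,T.$$

The initial state, the shocks, and the signal noises are independent and Gaussian. The covariance matrix of $x_0$ is $\Gamma_0\succ0$ and that of $\epsilon_{t+1}$ is $W_t\succeq0$. We assume $A_tA_t'+W_t\succ0$, which keeps priors nonsingular. The agent chooses the matrices $C_t$ and the noise covariances in advance, and these may vary over time. The agent remembers all past signals $s^t$ and minimizes a convex quadratic loss.

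Let $\Sigma_t$ be the posterior covariance matrix of $x_t$. The next prior is

$$\Gamma_{t+1}=A_t\Sigma_tA_t'+W_t. \tag{1}$$

We use two results of MWY, numbered as in their February 2020 version.

* By their Lemma 1, the expected loss under the optimal control exceeds the full-information loss by $\sum_t\beta^t\operatorname{tr}(\Omega_t\Sigma_t)$. The weights $\Omega_t\succeq0$ have rank at most $k$ and do not depend on the signals.
* By their Proposition 1, any $0\prec\Sigma_t\preceq\Gamma_t$ is generated by a signal of dimension $\operatorname{rank}(\Sigma_t^{-1}-\Gamma_t^{-1})=\operatorname{rank}(\Gamma_t-\Sigma_t)$.

Conversely, any weights of rank at most $k$ arise in a tracking problem with a $k$-dimensional target $y_t=G_tx_t$, where $\Omega_t=G_t'G_t$. We absorb $\beta^t$ into $\Omega_t$.

**Problem 1** *(Optimal information structure with at most $d$ signals)*

$$V_d(\kappa)=\min_{\{\Sigma_t\}}\ \sum_{t=0}^T\operatorname{tr}(\Omega_t\Sigma_t)$$

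*subject to (1) and, for every $t$,*

$$0\prec\Sigma_t\preceq\Gamma_t,\qquad \tfrac12\log\frac{\det\Gamma_t}{\det\Sigma_t}\le\kappa,\qquad \operatorname{rank}(\Gamma_t-\Sigma_t)\le d. \tag{2}$$

We call a feasible sequence a $(d,\kappa)$*-plan*. The middle expression in (2) is the information flow $I(x_t;s_t|s^{t-1})$, measured in nats. For $d=n$ the rank constraint is vacuous, and we obtain Problem 6 of MWY. The constraints imply

$$e^{-2\kappa}\Gamma_t\preceq\Sigma_t\preceq\Gamma_t. \tag{3}$$

Hence the set of plans is compact and the minimum is attained.

### 2.2 Compensating Capacity

For given $n$ and $k$, define

$$K_d(\kappa)=\inf\{K>0:\ V_d(K)\le V_n(\kappa)\text{ in every problem with $n$ states and $k$ controls}\}.$$

Here "every problem" ranges over all finite $T$, all priors, and all sequences $\{A_t,W_t,\Omega_t\}$ as above. If the usual dimension bound held under capacity constraints, we would have $K_k(\kappa)=\kappa$. The following proposition summarizes our main findings. All proofs are in Appendix A.

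**Proposition 1** *Let $1\le k<n$ and $\kappa>0$.*

*(i) If $1\le d<k$ and $\kappa\ge\frac k2\log\frac{k}{k-d}$, then $K_d(\kappa)=\infty$.*

*(ii) If $\kappa\ge k/2$, then*

$$\frac1{2e}\,e^{2\kappa/k}\ \le\ K_k(\kappa)\ \le\ 77nk\,e^{2\kappa/k}.$$

*(iii) If $k<d<n$, then $K_d(\kappa)>\kappa$ and, with $c=d-k$,*

$$\Big(1+\frac{n-d}{n^2}\Big)\kappa-\frac12\ \le\ K_d(\kappa)\ \le\ \Big(1+\frac kc\log_2\frac{2(n+c)}{c+1}\Big)\kappa .$$

Part (i) is a simple static observation. Parts (ii) and (iii) are dynamic, because $k$ signals are always enough when $T=0$.

## 3 Two Tracking Problems

### 3.1 An Urgent Task and an Important One

Let $x_t=(\eta_t',b_t)'$, where $\eta_t\in\mathbb R^{n-1}$ is IID standard normal and $b_{t+1}=\rho b_t$ is independent of it. The target is

$$y_t=(\eta_{1t}+b_t,\ \eta_{2t},\dots,\eta_{kt})'$$

and $\beta=1$. Choose the prior so that the unconditional standard deviation of $b_t$ is $\sigma_t=\rho^{t-T}e^{kT/2}$. Given $T$, choose $\rho$ so large that $3\sum_{t<T}\sigma_t\le1$.

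The shocks $\eta_t$ matter only when they occur. The state $b_t$ is negligible before date $T$. At that date it is too uncertain to be learned in one period.

**Proposition 2** *Let $1\le k<n$, $\kappa\ge k/2$, and $K>0$. In this problem,*

$$V_{k+1}(\kappa)\le kT\,e^{1-2\kappa/k}+k+2,\qquad V_k(K)\ge\frac{kT}{2K}-c_K,$$

*where $c_K$ depends only on $K$. Consequently,*

$$\liminf_{T\to\infty}\frac{V_k(K)}{V_{k+1}(\kappa)}\ge\frac{e^{2\kappa/k}}{2eK}.$$

An agent with a spare signal learns a little about $b_t$ in each period, and the loss per period falls exponentially with capacity. An agent with $k$ signals can learn about $b_t$ only by neglecting a current shock. More capacity makes the neglect less frequent, but the loss then falls no faster than $1/K$.

### 3.2 One Control and a Full-Dimensional Signal

Now suppose that shocks can be observed $n-1$ periods before they reach the target:

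$$y_t=x_{1,t},\qquad x_{i,t+1}=x_{i+1,t}\ \ (i<n),\qquad x_{n,t+1}=\varepsilon_{t+1}.$$

The shocks $\varepsilon_t$ are IID with variance $\sigma^2=\exp(2n\kappa-2\kappa/n)$. Let $\Gamma_0=I$, $T=n$, and $\beta=1$.

**Proposition 3** *Let $n\ge2$ and $\kappa>0$. In this problem $V_n(\kappa)=(n+1)e^{-2\kappa/n}$, and every optimal plan uses an $n$-dimensional signal at date $0$. If $d<n$ and $V_d(K)\le V_n(\kappa)$, then $K\ge\kappa+(n-d)\kappa/n^2-1/2$.*

From date 1 on, the large shock $\varepsilon_1$ absorbs all capacity. The agent therefore studies the first $n$ targets together at date 0. Thus no bound on the optimal signal dimension below $n$ holds in all capacity problems, even with one control.

The lower bounds on $K_d$ do not rely on a singular $W$. Replacing $W$ by $W+\alpha I$ cannot lower $V_d(K)$, by Lemma 1 in the appendix. The losses of the explicit plans in our proofs are continuous in $\alpha$. The strict comparisons therefore survive for small $\alpha>0$.

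## 4 Imitating a Plan with Fewer Signals

Our upper bounds start from an arbitrary $(n,\kappa)$-plan, called the *reference*, and imitate it with fewer signals. They do not require solving the nonconvex program.

### 4.1 As Many Signals as Controls

**Proposition 4** *Let $1\le k<n$ and $\kappa>0$. For every $(n,\kappa)$-plan there is a $(k,\,77nk\,e^{2\kappa/k})$-plan with no greater total loss.*

The imitator usually observes the current targets and incurs at most half the reference loss. Meanwhile it falls behind in other directions. From time to time it diverts one signal to catch up, at the cost of neglecting one target.

The diversion is expensive only if the imitator is far behind on every target. In that case observing the targets already reduces its total lag substantially. The lag can therefore grow only in periods in which a diversion costs at most about $e^{2\kappa/k}$ times the reference loss.

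### 4.2 Spare Signals

**Proposition 5** *Let $1\le c<n$, $1\le k\le n$, and $\Lambda=\log_2\frac{2(n+c)}{c+1}$. For every $(n,\kappa)$-plan $\{\Sigma_t\}$ there is a $(c,\kappa)$-plan $\{\widetilde\Sigma_t\}$ with*

$$\Sigma_t\preceq\widetilde\Sigma_t\preceq e^{2\kappa\Lambda/c}\,\Sigma_t\quad\text{for all }t.$$

*There is also a $(c+k,\ \kappa+k\kappa\Lambda/c)$-plan whose loss is at most $\operatorname{tr}(\Omega_t\Sigma_t)$ in every period.*

The first statement also bounds the cost of few signals when capacity is not increased. For instance, $V_1(\kappa)\le e^{2\kappa\log_2(n+1)}V_n(\kappa)$ at every horizon. Proposition 2 with $K=\kappa$ shows that exponential dependence on $\kappa$ is unavoidable here.

### 4.3 Low Capacity

**Proposition 6** *For every $d\ge1$ and $\kappa>0$,*

$$\sup_{n\ge k\ge1}K_d(\kappa)=\begin{cases}-\dfrac d2\log\Big(1-\dfrac{2\kappa}d\Big)&\text{if }2\kappa<d,\\[2mm] \infty&\text{otherwise.}\end{cases}$$

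For small $\kappa/d$, the extra capacity is approximately $\kappa^2/d$. A limit on the number of signals is thus inexpensive when each signal carries much less than half a nat.

## 5 Conclusion

Under period-by-period capacity constraints, the number of controls does not bound the optimal signal dimension. It instead separates three regimes. For fixed $n>k$ and large $\kappa$, the worst-case compensating capacity is infinite with fewer signals than controls, exponential with as many, and linear with more.

Our examples concern transition dynamics and do not conflict with the known results for stationary problems. We have not determined whether the dependence on $n$ in Propositions 4 and 5 is necessary.

## Appendix

## A Proofs

A linear change of state coordinates at a given date preserves the constraints in (2). It also preserves the loss once $\Omega_t$ is transformed accordingly. We use such changes freely. The first lemma says that it does no harm to know more than one assumes.

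**Lemma 1** *Suppose the pairs $(\widetilde\Gamma_t,\widetilde\Sigma_t)$ satisfy (2) with parameters $(d,K)$, that $\widetilde\Gamma_0\succeq\Gamma_0$, and that $\widetilde\Gamma_{t+1}\succeq A_t\widetilde\Sigma_tA_t'+W_t$. Then some $(d,K)$-plan satisfies $\Sigma_t\preceq\widetilde\Sigma_t$ for all $t$.*

**Proof:** Suppose inductively that $\Gamma_t\preceq\widetilde\Gamma_t$. Take coordinates in which $\widetilde\Sigma_t=I$ and $\Gamma_t=\operatorname{diag}(\gamma_i)$, and set $\Sigma_t=\operatorname{diag}(\min\{\gamma_i,1\})$.

The eigenvalues of $\widetilde\Gamma_t$ are at least one, at most $d$ of them exceed one, and their product is at most $e^{2K}$. The ordered $\gamma_i$ are no larger than these eigenvalues. Hence $\Sigma_t$ satisfies (2). Also $\Sigma_t\preceq\widetilde\Sigma_t$, so $\Gamma_{t+1}\preceq\widetilde\Gamma_{t+1}$. Q.E.D.

For $X\succeq Y\succ0$, let $\mu_1(X,Y)\ge\dots\ge\mu_n(X,Y)\ge1$ be the eigenvalues of $Y^{-1}X$. Write $S_j(X,Y)=\sum_{i\le j}\log\mu_i(X,Y)$.

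**Lemma 2** *Let $\{\Sigma_t\}$ be an $(n,\kappa)$-plan. If $X\succeq\Sigma_{t-1}$ and $\widetilde\Gamma=A_{t-1}XA_{t-1}'+W_{t-1}$, then $\widetilde\Gamma\succeq\Sigma_t$ and*

$$S_j(\widetilde\Gamma,\Sigma_t)\le S_j(X,\Sigma_{t-1})+2\kappa,\qquad j=1,\dots,n.$$

*At date $0$, $S_j(\Gamma_0,\Sigma_0)\le2\kappa$.*

**Proof:** Clearly $\widetilde\Gamma\succeq\Gamma_t\succeq\Sigma_t$. Put $\mu=\mu_i(X,\Sigma_{t-1})\ge1$. The matrix $X-\mu\Sigma_{t-1}$ has at most $i-1$ positive eigenvalues. So does

$$\widetilde\Gamma-\mu\Gamma_t=A_{t-1}(X-\mu\Sigma_{t-1})A_{t-1}'-(\mu-1)W_{t-1}.$$

Thus $\mu_i(\widetilde\Gamma,\Gamma_t)\le\mu_i(X,\Sigma_{t-1})$.

Replacing $\Gamma_t$ by $\Sigma_t$ weakly raises each $\log\mu_i(\widetilde\Gamma,\cdot)$. The increases add up to $\log(\det\Gamma_t/\det\Sigma_t)\le2\kappa$. This last observation also covers date $0$. Q.E.D.

**Proof of Proposition 1:** For (i), take $T=0$, $\Gamma_0=I$, and $\Omega_0=\operatorname{diag}(I_k,0)$. Dividing capacity equally among the targets gives $V_n(\kappa)\le ke^{-2\kappa/k}\le k-d$. In a $(d,K)$-plan, $I-\Sigma_0$ has rank at most $d$ and eigenvalues in $[0,1)$. The loss therefore exceeds $k-d$ for every finite $K$.

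Part (ii) follows from Propositions 2 and 4, since $V_n\le V_{k+1}$.

The displayed bounds in (iii) follow from Propositions 3 and 5. In the problem of Proposition 3 we have $V_d(\kappa)>V_n(\kappa)$. As $K\downarrow\kappa$, optimal $(d,K)$-plans have a limit point, which is a $(d,\kappa)$-plan. Hence $V_d(K)>V_n(\kappa)$ for $K$ close to $\kappa$, and $K_d(\kappa)>\kappa$. Q.E.D.

**Proof of Proposition 2:** Under any plan, $\Gamma_t=\operatorname{diag}(I_{n-1},\gamma_t)$ with $\gamma_t\le\sigma_t^2$. Write the posterior variance of $b_t$ as $e^{-2a_t}\gamma_t$. Then

$$\gamma_T=\exp\Big(kT-2\sum_{t<T}a_t\Big).$$

Let $L_t$ be the sum of the posterior variances of $\eta_{1t},\dots,\eta_{kt}$. For $t<T$ we have $|\operatorname{tr}(\Omega\Sigma_t)-L_t|\le2\sigma_t+\sigma_t^2\le3\sigma_t$. The total loss before date $T$ is thus within $1$ of $\sum_{t<T}L_t$.

For the upper bound, use $k+1$ separate signals at each $t<T$. One sets $a_t=k/2$. The others reduce the variance of each $\eta_{it}$, $i\le k$, to $e^{1-2\kappa/k}\le1$. The information flow is $k/2+k(\kappa/k-1/2)=\kappa$. Since $\gamma_T=1$, acquiring nothing at date $T$ gives a final loss of $k+1$. This proves the first inequality.

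Now take any $(k,K)$-plan. The matrix $\Gamma_t^{-1/2}\Sigma_t\Gamma_t^{-1/2}$ has $n-k$ eigenvalues equal to one, and the product of the other $k$ is at least $e^{-2K}$. Its trace is therefore at least $n-k+ke^{-2K/k}$. Its diagonal entries are at most one, so its trace is also at most $L_t+(n-1-k)+e^{-2a_t}$. Hence

$$L_t\ \ge\ 1-e^{-2a_t}+ke^{-2K/k}\ \ge\ \frac{a_t}K(1-e^{-2K})+e^{-2K}\ \ge\ \frac{a_t}K .$$

Here we used the concavity of $1-e^{-2a}$ and the bound $0\le a_t\le K$ from (3).

By (3), the loss at date $T$ is at least $e^{-2K}\gamma_T=e^z$, where $z=kT-2K-2\sum_{t<T}a_t$. The total loss is then at least

$$\frac1K\sum_{t<T}a_t-1+e^z=\frac{kT}{2K}-2+\Big(e^z-\frac z{2K}\Big).$$

The term in parentheses is bounded below on $\mathbb R$ by a constant depending only on $K$. Q.E.D.

**Proof of Proposition 3:** The vector of targets is $\xi=(y_0,\dots,y_n)'=(x_0',\varepsilon_1)'$. Set $\Sigma_0=e^{-2\kappa/n}I$ and spend all capacity at dates $1,\dots,n$ on $\varepsilon_1$. Each target then has posterior variance $e^{-2\kappa/n}$ when it is due, which gives the stated loss.

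Consider any plan with capacity $K$ and at most $d$ signals at date $0$. Its loss is at least $\operatorname{tr}Z$, where $Z=\operatorname{Cov}(\xi|s^n)$. Signal noises are independent, so

$$I(\xi;s_t|s^{t-1})\le I(x_t;s_t|s^{t-1})\le K.$$

Summing over $t$ gives $\det Z\ge\sigma^2e^{-2(n+1)K}$.

The matrix $\Sigma_0$ has $n-d$ orthonormal eigenvectors with eigenvalue one. Let $\zeta$ consist of the corresponding coordinates of $x_0$ together with $\varepsilon_1$. It has dimension $q=n-d+1$, and $\det\operatorname{Cov}(\zeta|s_0)=\sigma^2$. Summing the information bounds over $t\ge1$ gives

$$\det\operatorname{Cov}(\zeta|s^n)\ge\sigma^2e^{-2nK}=\exp\big(-2n(K-\kappa)-2\kappa/n\big). \tag{A.1}$$

Suppose $K=\kappa$. The arithmetic-geometric mean inequality gives $\operatorname{tr}Z\ge(n+1)e^{-2\kappa/n}$, so the plan above is optimal. Equality requires $Z=e^{-2\kappa/n}I$. Then (A.1) reads $e^{-2\kappa q/n}\ge e^{-2\kappa/n}$, which forces $q=1$, that is, $d=n$.

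For general $K$, (A.1) implies

$$\operatorname{tr}Z\ge q\exp\big(-[2n(K-\kappa)+2\kappa/n]/q\big).$$

If the loss is at most $(n+1)e^{-2\kappa/n}$, then

$$2n(K-\kappa)\ge\frac{2\kappa(q-1)}n-q\log\Big(1+\frac dq\Big)\ge\frac{2\kappa(n-d)}n-n .$$

Divide by $2n$. Q.E.D.

**Proof of Proposition 4:** Let $\{\Sigma_t\}$ be the reference, $\ell_t=\operatorname{tr}(\Omega_t\Sigma_t)$, and $M=e^{(2\kappa+1)/k}$. We construct posteriors $\widetilde\Sigma_t$ and upper bounds $X_t$ with $X_t\succeq\widetilde\Sigma_t$ and $X_t\succeq\Sigma_t$. The priors are $\widetilde\Gamma_0=\Gamma_0$ and $\widetilde\Gamma_{t+1}=A_tX_tA_t'+W_t$. Define the lag $D_t=S_n(X_t,\Sigma_t)$, with $D_{-1}=0$.

*Step 1: Observing a subspace.* Take coordinates in which $\Sigma_t=I$. By Lemma 2,

$$\widetilde\Gamma_t\succeq I,\qquad\log\det\widetilde\Gamma_t\le D_{t-1}+2\kappa .$$

Let $N$ be a $k$-dimensional subspace with orthogonal projection $\Pi$. Let $m(N)$ be the log determinant of the compression of $\widetilde\Gamma_t$ to $N$. By eigenvalue interlacing, $0\le m(N)\le\log\det\widetilde\Gamma_t$. Put $J=\widetilde\Gamma_t^{-1}\preceq I$ and

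$$\widetilde\Sigma_t=(J+(n+2)\Pi)^{-1}.$$

This uses $k$ signals. The information flow is at most

$$\tfrac12[m(N)+k\log(n+3)]\le\tfrac12[D_{t-1}+2\kappa+k\log(n+3)]. \tag{A.2}$$

For $a\in N$ and $b\in N^\perp$, we have $2|a'Jb|\le(n+1)a'Ja+b'Jb/(n+1)$. Hence

$$(a+b)'J(a+b)\ge\tfrac n{n+1}b'Jb-n\|a\|^2 .$$

In blocks corresponding to $N\oplus N^\perp$, it follows that

$$\widetilde\Sigma_t\preceq\operatorname{diag}\big(\tfrac12I,\ (1+\tfrac1n)J_{22}^{-1}\big). \tag{A.3}$$

Set $X_t=\operatorname{diag}\big(I,(1+\tfrac1n)J_{22}^{-1}\big)$. It dominates both $\widetilde\Sigma_t$ and $I$. Because $J_{22}^{-1}$ is a Schur complement of $\widetilde\Gamma_t$,

$$D_t\le\log\det\widetilde\Gamma_t-m(N)+1. \tag{A.4}$$

*Step 2: Two choices of subspace.* Let $\mathcal T$ be a $k$-dimensional subspace containing the range of $\Omega_t$, and let $p_t=e^{m(\mathcal T)/k}\ge1$. In the present coordinates, $\operatorname{tr}\Omega_t=\ell_t$.

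In a *routine* period we take $N=\mathcal T$. By (A.3) and (A.4),

$$\operatorname{tr}(\Omega_t\widetilde\Sigma_t)\le\ell_t/2,\qquad D_t\le D_{t-1}+k\log(M/p_t). \tag{A.5}$$

For a *diversion*, pick a unit vector $f\in\mathcal T$ with $f'\widetilde\Gamma_tf\le p_t$. One exists because $p_t$ is the geometric mean of the eigenvalues of the compression to $\mathcal T$. Let $N$ contain $\mathcal T\cap f^\perp$ and a leading eigenvector of $\widetilde\Gamma_t$. The compression to $N$ has all eigenvalues at least one and retains the largest eigenvalue of $\widetilde\Gamma_t$. Thus $m(N)\ge\frac1n\log\det\widetilde\Gamma_t$.

Write a unit vector of $\mathcal T$ as $a+\alpha f$ with $a\perp f$. By (A.3) and $\widetilde\Sigma_t\preceq\widetilde\Gamma_t$, the posterior variance in this direction is at most

$$\big(\|a\|/\sqrt2+|\alpha|\sqrt{p_t}\big)^2\le\tfrac12+p_t .$$

A diversion therefore gives

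$$\operatorname{tr}(\Omega_t\widetilde\Sigma_t)\le\ell_t/2+\ell_tp_t,\qquad D_t\le(1-\tfrac1n)D_{t-1}+k\log M. \tag{A.6}$$

*Step 3: The schedule.* Write $z^+=\max\{z,0\}$ and define

$$H=\lceil8M\rceil,\qquad\Delta=3kH,\qquad z_t=\Big(\frac{D_t}\Delta-(2n-1)\Big)^+,\qquad g_t=\frac{\log(M/p_t)}{3H}.$$

By (A.5), a routine period has $z_t\le(z_{t-1}+g_t)^+$. If $z_{t-1}\le1$, then $D_{t-1}\le2n\Delta$. In that case (A.6) and $k\log M\le\Delta$ show that a diversion gives $z_t=0$.

Divide the dates into blocks of $H$ consecutive periods, the last of which may be shorter. In each block let $\bar\ell$ be the sum of the $\ell_t$ divided by $H$. Divert at date $t$ if and only if

$$\ell_tp_t\le4M\bar\ell z_{t-1}^2. \tag{A.7}$$

In a routine period $\ell_t>0$, and hence $\bar\ell>0$. If also $z_{t-1}>0$, the failure of (A.7) and the inequality $\log x\le x/e$ give

$$g_t\le\frac1{3H}\log\frac{\ell_t}{4\bar\ell z_{t-1}^2}\le\frac{\sqrt{\ell_t/\bar\ell}}{3eHz_{t-1}}. \tag{A.8}$$

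Moreover, $(g_t^+)^2\le(\log M)^2/(9H^2)\le M/(9H^2)\le1/(72H)$. So in every routine period,

$$z_t^2-z_{t-1}^2\le2z_{t-1}g_t^++(g_t^+)^2\le\frac{2\sqrt{\ell_t/\bar\ell}}{3eH}+\frac1{72H}.$$

By the Cauchy-Schwarz inequality, the increases in $z^2$ over the routine periods of a block total at most $\frac2{3e}+\frac1{72}<\frac38$.

*Step 4: The lag stays bounded.* We claim that $z^2\le5/8$ on entering each block. This holds initially. If it holds for one block, then by induction on $t$ we have $z_t\le1$ throughout that block, and each diversion resets $z$ to zero. For a full block there are two cases.

* The block contains a diversion or a date with $z_{t-1}\le1/2$. Then the final value of $z^2$ is at most $1/4+3/8=5/8$.
* All periods are routine and have $z_{t-1}>1/2$. Then (A.8) and the concavity of the logarithm give $\sum g_t\le\frac1{3H}\sum\log(\ell_t/\bar\ell)\le0$. Since $z$ is positive before the last date, its final value is at most its entering value.

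This proves the claim, and so $D_t\le2n\Delta$ for all $t$.

*Step 5: Loss and capacity.* A diversion lowers $z^2$ by $z_{t-1}^2$. Within a block these decreases total at most $5/8+3/8=1$. By (A.7), the terms $\ell_tp_t$ for its diversions total at most $4M\bar\ell\le H\bar\ell/2$. This is half the reference loss of the block. Together with (A.5) and (A.6), we obtain $\sum_t\operatorname{tr}(\Omega_t\widetilde\Sigma_t)\le\sum_t\ell_t$.

Finally, $H\le9M$, so $D_{t-1}\le54nkM$. Also $2\kappa\le kM$ and $\log(n+3)\le n$. The flow in (A.2) is thus at most $28nkM\le77nk\,e^{2\kappa/k}$. Lemma 1 supplies the required plan. Q.E.D.

**Proof of Proposition 5:** For real $j\in[0,n]$, define

$$h(j)=\frac{2\kappa}c\,j\log_2\frac{2(n+c)}{j+c}.$$

This function is concave, with $h(0)=0$ and $h(j)\ge2\kappa j/c$. Since $\log_2(1+x)\ge x$ on $[0,1]$, it also satisfies

$$\frac{h(m)}m\ge\frac{h(m+c)+2\kappa}{m+c},\qquad1\le m\le n-c. \tag{A.9}$$

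We construct a plan with $\widetilde\Sigma_t\succeq\Sigma_t$ and $S_j(\widetilde\Sigma_t,\Sigma_t)\le h(j)$ for all $j$. The case $j=1$ is the first assertion.

At date $t$, take coordinates in which $\Sigma_t=I$ and the imitator's prior is $\operatorname{diag}(e^{a_i})$, with $a_1\ge\dots\ge a_n$. By Lemma 2 and induction, $a_n\ge0$ and

$$a_1+\dots+a_j\le h(j)+2\kappa\quad\text{for all }j. \tag{A.10}$$

Let $\theta\ge0$ be the smallest number with $\sum_{i\le c}(a_i-\theta)^+\le2\kappa$. Form $\widetilde\Sigma_t$ by replacing $a_i$ with $\min\{a_i,\theta\}$ for $i\le c$. This takes at most $c$ signals and $\kappa$ nats. We must show that the $j$ largest new exponents sum to at most $h(j)$.

*Case 1: $\theta=0$.* Then $a_1+\dots+a_c\le2\kappa$, so every new exponent is at most $2\kappa/c$. The bound follows from $h(j)\ge2\kappa j/c$.

*Case 2: $\theta>0$ and $a_{c+1}\le\theta$.* Exactly $2\kappa$ is removed from the first $q\le c$ exponents, which become $\theta$, and the order is preserved. For $j\ge q$ the bound follows from (A.10). For $j<q$, concavity gives $j\theta\le(j/q)h(q)\le h(j)$.

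*Case 3: $0<\theta<a_{c+1}$.* Exactly $2\kappa$ is removed, and the first $c$ exponents all become $\theta$. The $j$ largest new exponents consist of $i\le c$ copies of $\theta$ together with $a_{c+1},\dots,a_{c+m}$, where $m=j-i$. Let $U$ be the sum of the latter. By (A.10), $c\theta+U\le h(c+m)$. By the ordering, (A.10), and (A.9),

$$U\le\frac m{c+m}[h(c+m)+2\kappa]\le h(m).$$

Concavity now yields

$$i\theta+U=\frac ic(c\theta+U)+\Big(1-\frac ic\Big)U\le h(m+i).$$

For the second assertion, let $G$ be a $k\times n$ matrix of full row rank whose row space contains the range of $\Omega_t$. Put

$$\widehat\Sigma_t=\widetilde\Sigma_t-(1-e^{-h(1)})\,\widetilde\Sigma_tG'(G\widetilde\Sigma_tG')^{-1}G\widetilde\Sigma_t .$$

This takes $k$ further signals and $kh(1)/2=k\kappa\Lambda/c$ further nats. It gives

$$\operatorname{tr}(\Omega_t\widehat\Sigma_t)=e^{-h(1)}\operatorname{tr}(\Omega_t\widetilde\Sigma_t)\le\operatorname{tr}(\Omega_t\Sigma_t).$$

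Apply Lemma 1 to the posteriors $\widehat\Sigma_t$ and the priors of the plan $\{\widetilde\Sigma_t\}$. Q.E.D.

**Proof of Proposition 6:** For the lower bound, take $T=0$, $k=n>d$, and $\Gamma_0=\Omega_0=I$. The arithmetic-geometric mean inequality gives

$$V_n(\kappa)=ne^{-2\kappa/n},\qquad V_d(K)=n-d+de^{-2K/d}.$$

If $V_d(K)\le V_n(\kappa)$ for all $n$, then letting $n\to\infty$ yields $d(1-e^{-2K/d})\ge2\kappa$. This proves the lower bound in both cases.

For the upper bound, suppose $2\kappa<d$ and let $\phi(r)=-\log(1-r)$. We construct a random plan with $\mathbb E\widetilde\Sigma_t\preceq\Sigma_t$. At date $t$, take coordinates in which the reference has $\Gamma_t=I$ and $\Sigma_t=\operatorname{diag}(1-r_i)$. Then $\sum r_i\le\sum\phi(r_i)\le2\kappa$.

If at most $d$ of the $r_i$ are positive, let $\mathcal S$ be their index set and put $\tilde r_i=r_i$. Otherwise, by continuity, there is $\theta\in(0,2\kappa/d]$ for which the numbers $\pi_i=\min\{1,r_i/\theta\}$ sum to $d$. The vector $\pi$ is a convex combination of indicator vectors of $d$-element sets. We can therefore draw a $d$-element set $\mathcal S$, independently of earlier draws, with $\Pr(i\in\mathcal S)=\pi_i$. Put $\tilde r_i=\max\{r_i,\theta\}$, so that $\pi_i\tilde r_i=r_i$.

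Let $\iota_i$ be the $i$th unit vector. Starting from the imitator's prior, apply for each $i\in\mathcal S$ in turn the update

$$F_i(X)=X-\tilde r_i\,\frac{X\iota_i\iota_i'X}{\iota_i'X\iota_i}.$$

Each update takes one signal and $\phi(\tilde r_i)/2$ nats. In the first case the total is at most $\kappa$. In the second, $\mathcal S$ contains every index with $r_i\ge\theta$ and exactly $\sum_{r_i<\theta}r_i/\theta$ others. Since $\phi(r)/r$ is increasing and at least one,

$$\sum_{i\in\mathcal S}\phi(\tilde r_i)=\sum_{r_i\ge\theta}\phi(r_i)+\frac{\phi(\theta)}\theta\sum_{r_i<\theta}r_i\le2\kappa\,\frac{\phi(\theta)}\theta\le d\,\phi(2\kappa/d).$$

Every realization thus respects the stated capacity.

Each $F_i$ is increasing and concave in the matrix order, because

$$a'F_i(X)a=(1-\tilde r_i)\,a'Xa+\tilde r_i\min_{\alpha\in\mathbb R}(a-\alpha\iota_i)'X(a-\alpha\iota_i).$$

The same is true of their composition. Suppose inductively that the imitator's expected prior is at most $\Gamma_t=I$. Jensen's inequality gives

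$$\mathbb E[\widetilde\Sigma_t\,|\,\mathcal S]\preceq\operatorname{diag}\big(1-\tilde r_i\mathbf 1\{i\in\mathcal S\}\big).$$

Hence $\mathbb E\widetilde\Sigma_t\preceq\Sigma_t$, and (1) carries the induction forward. The expected loss is at most the reference loss, so some realization of the draws gives a deterministic plan with no greater loss. Q.E.D.
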